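\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\A}{{\cal A}}
\newcommand{\F}{{\cal F}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\hw}{\hat\omega}

\begin{document}
\title{Pseudodeterministic Group Testing Algorithms to Estimate the Number of Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Estimating the number $d$ of defectives among $n$ items takes about $d\log(n/d)$ adaptive group tests deterministically and about $\log\log d$ tests with randomness. Two runs of a randomized algorithm, however, need not agree. We ask what it costs to make them agree: with probability at least $1-\delta$, the algorithm must return a $(1\pm\epsilon)$-estimate that depends only on the set of defectives. For $1/n\le\epsilon\le 1/2$ and $1/n\le\delta\le 1/3$, we show that the least $c$ for which $cd$ expected tests suffice for all $d\ge1$ is
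$$\Theta\big(\log\log\log n+\log(1/\epsilon)+\log(1/\delta)\big).$$
For constant $\epsilon$ and $\delta\le 1/\log\log n$, we also determine the cost for each $d\ge4$ up to a constant factor. The algorithm is non-explicit, and only tests are counted.
\end{abstract}

\section{Introduction}
Let $X$ be a set of $n$ items and let $I\subseteq X$ be an unknown set of defective items. A group test, or {\it query}, is a set $Q\subseteq X$. Its answer is $1$ if $Q$ meets $I$ and $0$ otherwise. The model goes back to Dorfman~\cite{D43}. In many of its uses, such as measuring the prevalence of an infection~\cite{GH89,T62}, only an estimate of $|I|$ is wanted. All the algorithms considered here are {\it adaptive}: each query may be chosen after seeing the earlier answers.

Bshouty, Bshouty-Hurani, Haddad, Hashem, Khoury and Sharafy~\cite{BBH} compared deterministic, Las Vegas and Monte Carlo algorithms for this task, and found a large gap. An estimate that is never wrong costs about as much as finding the defectives. An estimate that may fail with small probability costs very little. The cheap estimate is a random variable, though, so two laboratories that test the same items will usually report different numbers.

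This paper asks where a {\it reproducible} estimate lies in this gap. The algorithm may toss coins and may fail, but for every $I$ there must be one valid estimate that it returns with high probability. Different runs share no random bits. Such algorithms are called {\it pseudodeterministic}~\cite{GG11}. We prove lower bounds for them and then give an algorithm. For constant accuracy and confidence, the price turns out to be $\Theta(\log\log\log n)$ queries per defective, in the worst case over the number of defectives.

\subsection{Previous and New Results}
Let $d=|I|$, and let the required accuracy be $1\pm\epsilon$ and the failure probability $\delta$. For constant $\epsilon$, deterministic and Las Vegas algorithms need $d\log(n/d)\pm O(d)$ queries~\cite{BBH}; see~\cite{BH20} for large approximation factors. For constant $\epsilon$ and $\delta$, Monte Carlo algorithms need $\Theta(\log\log d)$ expected queries~\cite{BBH,FJOPS16}.

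We know of no earlier study of pseudodeterministic estimation by group tests. Exact counting is pseudodeterministic, so the best upper bound implied by earlier work is the smaller of $O(d\log(2n/d))$ and the bound $O(d\log(d/\delta))$ of Cheng~\cite{C11} and Bshouty et al.~\cite{BHB20}. This can be of order $\log n$ per defective. For exact counting, \cite{BHB20} also proves a lower bound of $(1-o(1))d\log(1/(2\delta))$ when $n=d^{\omega(1)}$. Pseudodeterministic approximate counting has been studied for ordinary decision trees~\cite{GGR13}, parity decision trees~\cite{G25}, communication protocols~\cite{GHR25} and streams~\cite{BKKS23}. The sensitivity argument of~\cite{GGR13} carries over to group tests and gives the lower bound $\Omega(d)$.

Let $c(n,\epsilon,\delta)$ be the infimum of the numbers $c$ for which some pseudodeterministic algorithm asks at most $c\max\{|I|,1\}$ expected queries for every $I$. Our main result is the following.

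\begin{theorem}\label{main} For $1/n\le\epsilon\le1/2$ and $1/n\le\delta\le1/3$,
$$c(n,\epsilon,\delta)=\Theta\left(\log\log\log n+\log\frac1\epsilon+\log\frac1\delta\right).$$
\end{theorem}

So the cost per defective drops from $\log n$ to $\log\log\log n$, and it cannot be made constant. The upper bound is Theorem~\ref{upper}. The three terms of the lower bound come from Theorems~\ref{lowdelta}, \ref{lown} and~\ref{loweps}.

The table lists the bounds for a given $d\ge4$ and constant $\epsilon\le1/2$. The upper bound in the third row is that of exact counting.

\begin{center}
\small
\begin{tabular}{l||c|c|}
Algorithm & Upper Bound & Lower Bound\\
\hline\hline
Deterministic, Las Vegas \cite{BBH} & $d\log\frac nd+O(d)$ & $d\log\frac nd-O(d)$\\
\hline
Monte Carlo, constant $\delta$ \cite{BBH,FJOPS16} & $O(\log\log d)$ & $\Omega(\log\log d)$\\
\hline\hline
Pseudodeterministic, constant $\delta$, & $O(d\log d)$ & $\Omega(d\log d)$\\
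\quad $d\log d\le\log\log n$ & &\\
\hline
Pseudodeterministic, constant $\delta$ & $O(d\log\log\log n)$ & $\Omega(d)$\\
\hline
Pseudodeterministic, & $O(d\log\min\{\frac1\delta,\frac{2n}d\})$ & $\Omega(d\log\min\{\frac1\delta,\frac{2n}d\})$\\
\quad $\delta\le1/\log\log n$ & &\\
\hline
\end{tabular}
\end{center}

Two limitations should be noted. First, for constant $\delta$ and large $d$, a factor of $\log\log\log n$ remains between the bounds in the fourth row. We do not know whether it can be closed. Second, the algorithm uses tables that are obtained by the probabilistic method, its constants are large, and we make no claim about its running time.

Several ideas are borrowed. Rounding at random thresholds is standard for replicable algorithms with shared randomness~\cite{ILPS22}. We remove the shared randomness with a labelled tree inspired by tree codes and their list decoding~\cite{BE14,S96}. Checking a guess by a biased random walk is as in~\cite{FRPU94}, and comparing strings by hashing their prefixes is as in~\cite{N93}. Theorem~\ref{lowdelta} enlarges a set of inputs in stages, in the spirit of~\cite{G25,GHR25}. Theorem~\ref{lown} uses the correlation rounding (pinning) argument of~\cite{M08,RT12}.

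\section{Definitions and Preliminary Results}
This section fixes the notation, defines the algorithms, and collects three standard subroutines.

\subsection{Notations and Definitions}
The items are $X=[n]=\{1,\ldots,n\}$, and $n$ is larger than a suitable absolute constant. Logarithms are to base $2$, and the constants in $O,\Omega,\Theta$ are absolute unless a parameter is declared constant. For a statement $S$, $[S]$ is $1$ if $S$ holds and $0$ otherwise. A set $P$ {\it isolates} the defective $x$ if $P\cap I=\{x\}$. In that case any Boolean function $f$ can be evaluated at $x$ with the single query $P\cap f^{-1}(1)$. Any algorithm can be run on $I\cap P$ by intersecting its queries with $P$.

\subsection{Type of Algorithms}
Algorithms know $n,\epsilon,\delta$, but not $|I|$. A randomized algorithm $\A$ is {\it $(\epsilon,\delta)$-pseudodeterministic} if there is an integer-valued function $F$ such that, for every $I\subseteq[n]$,
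$$\big|F(I)-|I|\big|\le\epsilon|I|\qquad\mbox{and}\qquad \Pr[\A\mbox{ outputs }F(I)]\ge1-\delta .$$
Its {\it expected query complexity} $g(d)$ is the maximum, over $|I|\le d$, of the expected number of queries. Unlike a Las Vegas algorithm, $\A$ may err. Unlike a Monte Carlo algorithm, it has only one correct output.

Let $\delta\le1/3$. Stop each run after $10g(d)$ queries and take the majority of a constant number of runs. This answers any yes/no question about $F(I)$, for $|I|\le d$, with error at most $1/100$ and never more than $O(g(d))$ queries. We call this the {\it amplified} algorithm.

\subsection{Preliminary Results}
\begin{lemma}[\cite{CDX14,ST05}]\label{find} A deterministic algorithm finds the $k$ defectives among $N$ items, without knowing $k$, with $O(1+k\log(2N/k))$ queries.
\end{lemma}

\begin{lemma}\label{tools} Let $0<\eta\le1/4$.
\begin{enumerate}
\item Given $K\ge\max\{|I|,1\}$, $O(K\log(K/\eta))$ queries produce, with probability at least $1-\eta$, one isolating set for each defective. In particular they give $|I|$.
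\item For $t\ge1$, $O(\log(1/\eta))$ queries distinguish $|I|\le t$ (``small'') from $|I|\ge2t$ (``large'') with error at most $\eta$.
\item $O((|I|+1)\log(1/\eta))$ expected queries produce $K\in[n]$ with $\E[K]=O(|I|+1)$ and $\Pr[K\ge|I|]\ge1-2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, as in~\cite{BHB20,C11}, throw the items at random into $\lceil K^2/\eta\rceil$ buckets and apply Lemma~\ref{find} to the buckets. Two defectives share a bucket with probability at most $\eta$.

For 2, ask independent queries that contain each item with probability $1-2^{-1/t}$. Each is answered $0$ with probability $2^{-|I|/t}$, which is at least $1/2$ in one case and at most $1/4$ in the other.

For 3, run 2 with error $\eta/t$ for $t=1,2,4,\ldots$ until it says ``small'', and return $\min\{2t,n\}$. The errors sum to at most $2\eta$. The rounds up to $t$ cost $O(t\log(1/\eta))$. Each round with $t\ge|I|$ is the last with probability at least $3/4$, so the final $t$ has expectation $O(|I|+1)$.\qed
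\end{proof}

\section{Lower Bounds}
Throughout this section $0<\epsilon\le1/2$ and $0<\delta\le1/3$, and $\A$ is an $(\epsilon,\delta)$-pseudodeterministic algorithm with function $F$ and expected query complexity~$g$.

\subsection{A Lower Bound in Terms of the Failure Probability}
\begin{theorem}\label{lowdelta} For $1\le d\le n$ we have $g(d)\ge d/9$. For $4\le d\le n$,
$$g(d)=\Omega\left(d\log\min\left\{\frac1\delta,\frac{2n}d\right\}\right).$$
\end{theorem}
\begin{proof}
Take a minimal $I\subseteq[d]$ with $F(I)\ge d/2$. Then $|I|\ge d/3$, and $F(I\setminus\{x\})\ne F(I)$ for all $x\in I$. With the same seed, the runs on $I$ and $I\setminus\{x\}$ differ with probability at least $1/3$. When they do, the run on $I$ asks a query $Q$ with $Q\cap I=\{x\}$. Summing over $x$ gives $g(d)\ge d/9$.

Now let $d\ge4$ and $T=\lfloor6g(d)\rfloor$. Let $\F_k$ be the family of $k$-sets $I$ with $F(I)<d/2$. Put $\mu_k=|\F_k|/{n\choose k}$ and $\rho_k=(2^{-T-2}\mu_k)^{1/k}$. We claim that for $1\le k<d$,
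\begin{equation}\label{grow}
\rho_k\ge\max\{16\delta,2d/n\}\quad\Longrightarrow\quad\mu_{k+1}\ge\mu_k\rho_k/16 .
\end{equation}
Run $\A$ on a uniform $I\in\F_k$. Call the run {\it good} if it asks at most $T$ queries and outputs less than $d/2$. This has probability at least $1-1/3-1/6=1/2$. Let $R\supseteq I$ be the set of items that lie in no query answered $0$.

For a fixed seed, good runs give at most $2^T$ different sets $R$. Those with $|R|\le\rho_kn$ together contain at most $2^T\rho_k^k{n\choose k}=|\F_k|/4$ sets of size $k$. So with probability at least $1/4$ the run is good and $|R|>\rho_kn$. In that case a uniform $x\notin I$ lies in $R$ with probability at least $\rho_k/2$, and then the run on $I\cup\{x\}$ is identical. Hence $\A$ outputs less than $d/2$ on $I\cup\{x\}$ with probability at least $\rho_k/8$. It follows that
$$\Pr[I\cup\{x\}\in\F_{k+1}]\ge\rho_k/8-\delta\ge\rho_k/16 .$$
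Counting pairs $(I,x)$ gives $(k+1)|\F_{k+1}|\ge(n-k)|\F_k|\rho_k/16$, which is (\ref{grow}).

The conclusion of (\ref{grow}) says that $\rho_{k+1}\ge16^{-1/(k+1)}\rho_k$. For $k_0=\lfloor d/4\rfloor\ge d/7$ we have $\mu_{k_0}=1$, while $\mu_d=0$. So there is a first $k\in[k_0,d)$ at which the hypothesis of (\ref{grow}) fails. For this $k$,
$$\max\{16\delta,2d/n\}>\rho_k\ge16^{-\ln7}\rho_{k_0}\ge2^{-8-7(T+2)/d}.$$
Thus $g(d)\ge(d/42)\log\min\{1/\delta,n/d\}-O(d)$. Together with $g(d)\ge d/9$, this proves the theorem.\qed
\end{proof}

\subsection{Lower Bounds for Constant Failure Probability}
For a nonempty $U\subseteq[n]$, let $J_k$ be the set formed by $k$ independent uniform samples from $U$. We first show that one more sample is hard to notice.

\begin{lemma}\label{onemore} Let $k\ge2$. If a randomized algorithm always asks at most $T\le(k\log k)/8$ queries, then its acceptance probabilities on $J_k$ and $J_{k+1}$ differ by at most $k^{-1/4}+2k^{-k/20}$.
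\end{lemma}
\begin{proof}
Fix the seed. Let $W$ consist of the first $\lceil k/2\rceil$ samples. The other $r=\lfloor k/2\rfloor$ or $r+1$ samples are called {\it extra}. Start with $H=U$. Whenever the algorithm asks a query $Q$ that misses $W$, replace $H$ by $H\setminus Q$ and reveal the extra samples in the part removed. Then $W$ and the revealed samples determine all the answers. Put $h=|H|/|U|$ and $\rho=k^{-1/2}$. Abort the experiment just before a removal that would make $h<\rho$.

Suppose the experiment aborts. The set $H\setminus Q$ that causes this contains $W$. It is determined by which of three cases held at each earlier query: the query met $W$, it was answered $0$, or neither. So it is one of at most $3^T$ fixed sets of density less than $\rho$. In both experiments, the probability of aborting is therefore at most $3^T\rho^{k/2}\le k^{-k/20}$.

Now condition on $W$. Consider a possible final multiset of $j$ revealed samples; it determines the final $H$. With $r'$ extra samples its probability is $C\,r'(r'-1)\cdots(r'-j+1)h^{r'-j}$, where $C$ does not depend on $r'$. So the likelihood ratio of $r$ against $r+1$ is
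$$L=\frac{r+1-j}{(r+1)h}=\frac1{r+1}\sum_{i=1}^{r+1}\xi_i,\qquad \xi_i=\frac{[x_i\in H]}h,$$
where $x_1,\ldots,x_{r+1}$ are the extra samples of the second experiment.

At every moment the unrevealed extra samples are independent and uniform in $H$, and the next set $H$ is determined by the past. Hence $\xi_i$, and $\xi_i\xi_{i'}$ for $i\ne i'$, are martingales with mean $1$. Also $\E[\xi_i^2]\le\E[\xi_i]/\rho$. So $\E[(L-1)^2]\le1/((r+1)\rho)\le2k^{-1/2}$. The total variation distance between the two experiments is $\E|L-1|/2\le k^{-1/4}$. Adding the two abort probabilities finishes the proof.\qed
\end{proof}

The function $F$ need not depend on $|I|$ alone, so the lemma does not apply to it directly. The next proof finds a set $U$ on which a threshold of $F$ almost depends on $|I|$ alone.

\begin{theorem}\label{lown} For $1\le d\le n$, $\ g(d)=\Omega(\min\{d\log d,\ \log\log n\})$.
\end{theorem}
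\begin{proof}
Since $g$ is nondecreasing, we may assume $d\log d\le\log\log n$. By Theorem~\ref{lowdelta} we may assume that $d$ is larger than any given constant. Suppose the amplified algorithm for $[F(I)\ge d/2]$ asks at most $T\le(d\log d)/100$ queries. We derive a contradiction.

Let $p(I)$ be its acceptance probability. The answer to a query $Q$ is $1-[I\subseteq X\setminus Q]$, and a product of indicators $[I\subseteq S]$ is again such an indicator. Expanding each decision tree and averaging over the seed gives
$$p(I)=\sum_{S\subseteq[n]}w_S\,[I\subseteq S],\qquad\sum_S|w_S|\le3^T .$$
Let $\nu$ be the distribution on sets proportional to $|w_S|$. For a nonempty $U$ write $u(S)=|S\cap U|/|U|$ and
$$\kappa(U)=\E_{S,S'\sim\nu}\,|u(S\cap S')-u(S)u(S')| ,$$
with $S,S'$ independent. Since $|a^k-b^k|\le k|a-b|$ on $[0,1]$,
\begin{equation}\label{var}
\Var[p(J_k)]=\sum_{S,S'}w_Sw_{S'}\big(u(S\cap S')^k-u(S)^ku(S')^k\big)\le9^Tk\,\kappa(U).
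\end{equation}

We now choose $U$. Let $M=\lfloor(\log n)/2\rfloor$. Let $x$ be uniform in $[n]$, let ${\bf S}=(S_1,\ldots,S_{M+1})$ be independent samples from $\nu$, and put $\xi_i=[x\in S_i]$. Let $a_t\in[0,1]$ be the entropy of $\xi_{t+1}$ given $\xi_1,\ldots,\xi_t,{\bf S}$. By symmetry, $a_t-a_{t+1}$ is the mutual information of $\xi_{t+1}$ and $\xi_{t+2}$ given $\xi_1,\ldots,\xi_t,{\bf S}$. For some $t<M$ it is at most $1/M$.

Let $U$ be the set of items that belong to the same sets among $S_1,\ldots,S_t$ as $x$. The inequalities of Pinsker and Jensen give $\E[\kappa(U)]\le M^{-1/2}$. Also $\Pr[|U|<\sqrt n]\le2^t/\sqrt n\le1/2$. So we can fix $U$ with $|U|\ge\sqrt n$ and $\kappa(U)\le2M^{-1/2}$.

We have $9^T\le(\log n)^{0.04}$ and $d\le\log\log n$. So (\ref{var}) is at most $10^{-4}$ for all $k\le d$. Since $p(J_k)$ is always within $0.01$ of $0$ or $1$, its mean $\bar p_k$ is within $0.02$ of $0$ or $1$. Now $\bar p_{\lfloor d/4\rfloor}\le0.01$. Also $\bar p_d>1/2$, because the $d$ samples are distinct with probability at least $1-d^2/\sqrt n$. Hence $\bar p_{k+1}-\bar p_k\ge0.96$ for some $k\ge\lfloor d/4\rfloor$. As $T\le(k\log k)/8$, this contradicts Lemma~\ref{onemore}.\qed
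\end{proof}

\begin{theorem}\label{loweps} If $\epsilon\ge1/n$ and $d=\lfloor\epsilon^{-1/3}\rfloor$, then $g(d)=\Omega(d\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
By Theorem~\ref{lowdelta} we may assume that $d$ is large. Since $\epsilon d<1$, we have $F(I)=|I|$ for $|I|\le d$. Since $d^3\le n$, $d$ samples from $U=[n]$ are distinct with probability at least $1-1/d$. So the amplified algorithm distinguishes $J_{d-1}$ from $J_d$, and Lemma~\ref{onemore} gives $g(d)=\Omega(d\log d)$.\qed
\end{proof}

The lower bound in Theorem~\ref{main} follows. Use Theorem~\ref{lowdelta} with $d=4$, Theorem~\ref{lown} with the largest $d$ such that $d\log d\le\log\log n$, and Theorem~\ref{loweps}.

\section{Upper Bound}
This section proves the following.

\begin{theorem}\label{upper} For $0<\epsilon\le1/2$ and $0<\delta\le1/3$ there is an $(\epsilon,\delta)$-pseudodeterministic algorithm such that, for all $d\ge1$,
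$$g(d)=O\left(d\log\frac{\log\log n}{\epsilon\delta}\right).$$
\end{theorem}

This gives the upper bound in Theorem~\ref{main}. The better of this algorithm and the one in Lemma~\ref{find} gives the upper bound in the last row of the table.

The plan is to cut the defectives into small groups and to round the size of each group by comparing it with thresholds. For a random threshold, the outcome can usually be read from a small sample of the defectives. But our thresholds have to be fixed in advance, and an input may be close to all of them. Deciding all these comparisons correctly would cost an extra logarithmic factor. We therefore let each threshold depend on the outcomes of all earlier comparisons. Then very few sequences of outcomes meet many close comparisons. The algorithm can guess such a sequence and only has to check it, which is cheaper.

\subsection{Fixing the Random Thresholds}
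A {\it history} is a binary string $h$ of length less than $N$. Fix a probability distribution on a set of {\it labels}. A {\it labelling} $\tau$ assigns a label to every history. A {\it hint} is a function $z(h,\rho)\in\{0,1,?\}$ of a history and a label such that
$$\Pr_\rho[z(h,\rho)=\ ?]\le\beta\quad\mbox{for every }h.$$
A history $h$ is {\it live} for $z$ if $z(h,\rho)=\ ?$ for some $\rho$. It is a {\it fork} if $z(h,\tau(h))=\ ?$.

\begin{lemma}\label{labels} Let $a\ge1$. For each integer $K\ge1$ let $\Z_K$ be a set of at most $2^{aK}$ hints and let $m_K$ be a positive integer. There is a labelling $\tau$ with the following property. Suppose that we are given $K$, $z\in\Z_K$, $\eta\le1/4$, $w$ and $W$, and that an unknown string $\pi\in\{0,1\}^N$ satisfies these conditions:
\begin{enumerate}
\item At most $m=m_K$ proper prefixes of $\pi$ are live.
\item After each proper prefix $h$ that is not a fork, the next bit of $\pi$ is $z(h,\tau(h))$.
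\item At each proper prefix $h$ that is a fork, a procedure returns the next bit of $\pi$ with error at most $\eta$, independently in each call. A call asks at most $w(h)\le w$ queries, and these numbers $w(h)$ sum to at most $W$.
\end{enumerate}
Then $\pi$ can be found with probability $1-O(\eta)$ using
$$O\left(W+w\Big(\beta m+\sqrt{aK}+\frac1\eta\Big)\log\frac m\eta\right)\mbox{ queries.}$$
\end{lemma}
\begin{proof}
Given $\tau$ and $z\in\Z_K$, define a tree of strings rooted at the empty string. A node is a leaf if it has length $N$ or is the $(m+1)$st live node on its path from the root. Any other node $h$ has both children if it is a fork, and otherwise only the child given by $z(h,\tau(h))$. Leaves are not counted as forks. By 1 and 2, $\pi$ is a path from the root to a leaf. Put $L=\lceil\sqrt{(a+2)K}\rceil$ and $k=\lceil8\beta m\rceil+L$.

{\it Choice of $\tau$.} Choose all labels independently. Explore the tree depth first. At each fork, enter the left child, the right child or both, with probability $1/3$ each. Quit on reaching an $(Lm+1)$st live inner node. Let $f$ be the number of forks met. Each label is fresh when it is inspected, so $\E[6^f]\le(1+5\beta)^{Lm}\le2^{8\beta Lm}$.

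Suppose some union of $L$ root-to-leaf paths contains $f_0\ge Lk$ forks. It has at most $Lm$ live inner nodes. So, given $\tau$, the exploration traces exactly this union with probability $3^{-f_0}$, and $\E[6^f\mid\tau]\ge2^{Lk}$. By Markov's inequality, such a union exists with probability at most $2^{8\beta Lm-Lk}\le2^{-(a+2)K}$. The sum of these probabilities over all $K$ and $z$ is less than $1$. Fix a labelling for which no such union exists.

Call a node {\it rich} if some downward path starting at it contains at least $k$ forks. Ancestors of rich nodes are rich. There are no $L$ pairwise incomparable rich nodes, because their downward paths would be disjoint. Hence fewer than $L$ nodes have two rich children.

{\it Finding $\pi$.} Walk down from the root. Let $M=O(\log(m/\eta))$ be odd and such that the majority of $M$ calls errs with probability at most $\eta/m$. At a fork with zero or two rich children, follow the majority of $M$ calls. At a fork with exactly one rich child, {\it guess} that child and make up to $M$ calls. Follow the guess as soon as more calls have agreed with it than disagreed. If that never happens, take the other child.

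Along $\pi$ there are fewer than $L$ forks with two rich children and at most $k$ forks with none. At most one guess is wrong, since after it $\pi$ meets no rich node. All these forks together cost $O(w(k+L)M)$ queries.

The wrong guess is followed with probability at most $\eta/(1-\eta)$, by the gambler's ruin formula. Every other fork on $\pi$ is decided wrongly with probability at most $\eta/m$. For a right guess, more than $i$ calls are made with probability at most $e^{-i/8}$. So the total cost of the right guesses is bounded by a sum of independent variables with mean $O(W)$ and variance $O(wW)$. By Chebyshev's inequality it is $O(W+w/\eta)$ with probability $1-O(\eta)$.\qed
\end{proof}

We apply the lemma to {\it processes} made of yes/no steps. The outcome of a step is a function of $I$, the history $h$ of earlier outcomes, and the label $\tau(h)$. Processes are padded to a common length with steps whose outcome and hint are $0$. Once $\tau$ is fixed, the string $\pi$ of outcomes is a function of $I$ alone. We call it the {\it path} of $I$.

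\subsection{Estimating Along an Order}
From now on $\gamma\le1/100$ is positive and smaller than a suitable absolute constant, $\Lambda\ge1/\gamma$ is an integer, and
$$\alpha=\Lambda^{-5},\qquad p=\Lambda^{-3}.$$
An algorithm that would exceed its stated number of queries is stopped. This happens only after one of the failure events counted below.

A {\it $\gamma$-estimator of rate $c$ up to $D$} is a real function $G$ with $|G(I)-|I||\le\gamma|I|$ for all $I$, together with an algorithm. Given $K\in[D]$, the algorithm asks at most $cK$ queries, and if $|I|\le K$ it outputs $G(I)$ with probability at least $1-\gamma$. (For $|I|>D$ we can always put $G(I)=|I|$.) By Lemma~\ref{tools}, the exact count is a $\gamma$-estimator of rate $O(\log(D/\gamma))$ up to $D$.

Hints will come from a random set $Y$ that contains each item independently with probability $p$. Say that $\hat x$ {\it tracks} $x$ {\it at scale} $t$ if $|\hat x-x|\le(\alpha/4)\max\{x,t\}$. In that case
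\begin{equation}\label{track}
\min\{x,\hat x\}\le3t\quad\Longrightarrow\quad|\hat x-x|\le\alpha t .
\end{equation}
Let $S$ be a fixed set of defectives, $0<q\le1$ and $qt\ge\Lambda^{15}$. By Chernoff's bound, $|S\cap Y|/(pq)$ tracks $|S|/q$ at scale $t$, except with probability $2e^{-\alpha^2pqt/48}\le2e^{-\Lambda^2/48}$. So tracking holds for any $2^{O(\Lambda)}$ fixed sets at once, except with probability $\gamma$.

We also use a counting fact. Give each node of a binary tree the total weight of the leaves below it, and let the root have weight $d$. The nodes of weight at least $\theta$ form a subtree with at most $d/\theta$ leaves. Hence
\begin{equation}\label{branch}
\mbox{at most $d/\theta$ nodes have two children of weight at least $\theta$.}
\end{equation}

A {\it key map} gives each element of each set $I$ with $|I|\le D$ an integer key in $[0,2^\Lambda)$. The keys may depend on $I$, and at most $\Lambda^{19}$ elements of $I$ may share a key. For a set $A$ of keys, $I_A$ is the set of defectives with key in $A$. An algorithm has {\it access} to the keys if, for any interval $A$, it can use $O(\Lambda)$ queries to produce a set $P$ with $P\cap I=I_A$, with error probability at most $2^{-5\Lambda}$. If $n\le2^\Lambda$, the {\it identity keys} $x\mapsto x-1$ are accessible without queries.

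\begin{lemma}\label{blocks} Let $D\le2^\Lambda$. Fix a key map and a $\gamma$-estimator $G$ of rate $c\ge1$ up to $\Lambda^{47}$. Assume that (a) $G$ is the exact count, or (b) the keys are the identity keys. Then there is a function $\Phi$ such that
$$\big|\Phi(I)-|I|\big|\le12\gamma|I|+\Lambda^{19}\qquad\mbox{for }|I|\le D .$$
Given $K\in[D]$ with $K\ge|I|$, and access to the keys, $\Phi(I)$ can be computed with probability $1-O(\gamma)$ using $O(c(K+\Lambda^{45}))$ queries.
\end{lemma}
\begin{proof}
Write $\omega(A)=|I_A|$ for the {\it weight} of $A$, and put $s=\Lambda^{19}$. Let $q=1$ in case (a) and $q=1/\Lambda$ in case (b).

{\it The process.} A label is a pair $(B,u)$. Here $B$ contains each key independently with probability $q$, and $u$ is uniform in $[1,1+\gamma]$. Define
$$C_B(A)={\rm median}\big\{(1-3\gamma)G(I_A),\ \omega(A\cap B)/q,\ (1+3\gamma)G(I_A)\big\}.$$
Always $|C_B(A)-\omega(A)|\le5\gamma\omega(A)$. Moreover,
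\begin{equation}\label{clamp}
|\omega(A\cap B)/q-\omega(A)|\le\gamma\omega(A)\quad\Longrightarrow\quad C_B(A)=\omega(A\cap B)/q .
\end{equation}
A step is a triple $(A,A',t)$ of two intervals and a number. Its outcome is $1$ if both $C_B(A)\ge ut$ and $C_B(A')\ge ut$. For every label,
\begin{equation}\label{robust}
\omega(A)\ge(1+7\gamma)t\Rightarrow C_B(A)\ge ut,\qquad\omega(A)\le(1-7\gamma)t\Rightarrow C_B(A)<ut .
\end{equation}
The process has two stages.
\begin{enumerate}
\item For each dyadic interval of keys with halves $A,A'$, in a fixed order, perform the step $(A,A',s)$. If the outcome is $1$, cut between $A$ and $A'$. The cuts divide the keys into intervals, called {\it blocks}.
\item For each block $A$ and each $t_i=\gamma s(1+\gamma)^i\le6s\Lambda^2$, $i\ge0$, perform the step $(A,A,t_i)$. The {\it value} of $A$ is the largest $t_i$ with outcome $1$, or $0$ if there is none.
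\end{enumerate}
There are $2^{O(\Lambda)}$ steps, and each triple is determined by the history. Let $\Phi(I)$ be the sum of the values. The labelling is chosen below.

{\it Accuracy.} By (\ref{branch}) and (\ref{robust}) there are at most $2|I|/s+1$ blocks. Take a dyadic interval inside a block and repeatedly pass to its heavier half. No cut is met, so each move loses weight less than $2s$, and the final key has weight at most $s$. The interval therefore has weight at most $3s\Lambda$. A block is a union of at most $2\Lambda$ dyadic intervals, so its weight is at most $6s\Lambda^2$. By (\ref{robust}), the value of a block $A$ differs from $\omega(A)$ by at most $8\gamma\omega(A)+2\gamma s$. Summing over the blocks gives the stated accuracy.

{\it The hints.} Consider a multiset of at most $K$ keys, without repetitions in case (b). Let $\hw(A)$ be the number of its members in $A$, divided by $p$. At a step $(A,A',t)$ with label $(B,u)$, give $A$ a {\it verdict} as follows, and likewise $A'$.
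\begin{itemize}
\item It is $1$ if $\hw(A)>(1+8\gamma)t$, and $0$ if $\hw(A)<(1-8\gamma)t$.
\item Otherwise put $e=\hw(A\cap B)/q$. The verdict is $?$ if $|e-\hw(A)|>\gamma t/2$ or $|e-ut|\le\alpha t$. If neither holds, it is $[e\ge ut]$.
\end{itemize}
The hint is $0$ if some verdict is $0$, it is $1$ if both are $1$, and it is $?$ otherwise.

Over the label, the first reason for $?$ never occurs in case (a). In case (b) it has probability at most $2e^{-\Omega(\gamma^2pqt)}\le\Lambda^{-4}$, by Chernoff's bound. The second reason has probability at most $2\alpha/\gamma\le2\Lambda^{-4}$. So we may take $\beta=6\Lambda^{-4}$. These hints form a set $\Z_K$ of size at most $2^{2\Lambda K}$. Put $m_K=\lceil42K/s\rceil+20$, and fix $\tau$ by Lemma~\ref{labels}. Note that $\tau$, and hence $\Phi$, does not depend on $K$.

{\it The computation.} Draw $Y$, and let $\hw$ come from the keys of $I\cap Y$. The path of $I$ does not depend on $Y$. So, except with probability $\gamma$, the following holds for both intervals of every step on the path: $\hw(A)$ tracks $\omega(A)$, and $\hw(A\cap B)/q$ tracks $\omega(A\cap B)/q$, at scale $t$. We may also assume $|I\cap Y|\le2p\max\{K,s\}$. Isolate the elements of $I\cap Y$ and find the key of each by binary search. This takes $O(\Lambda^2)$ queries per element and $O(K+s)$ in all, and fails with probability $O(\gamma)$.

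We check the three conditions of Lemma~\ref{labels}. At a live step both intervals have weight at least $t/2$, and one has $\hw$ in $[(1-8\gamma)t,(1+8\gamma)t]$. By (\ref{branch}) the first stage has at most $2K/s$ live steps. The second has at most $20$ per block, each with $t\le2\omega(A)$. This gives condition 1. It also shows that the numbers $t$ of the live steps sum to $O(K)$.

For condition 2 we show that a verdict other than $?$ equals $[C_B(A)\ge ut]$. For the first rule this follows from (\ref{track}) and (\ref{robust}). For the second rule, (\ref{track}) gives
$$|\omega(A\cap B)/q-\omega(A)|\le\gamma t/2+2\alpha t\le\gamma\omega(A).$$
So (\ref{clamp}) applies and $|C_B(A)-e|\le\alpha t$. Since $|e-ut|>\alpha t$, the verdict is right.

For condition 3, at a fork we evaluate $[C_B(A)\ge ut]$ for each interval whose verdict is $?$. Such an interval has weight at most $2t$, so computing $G(I_A)$ costs $O(ct)$ queries. In case (a) this is $C_B(A)$. In case (b) we also find the elements of $I_{A\cap B}$ one at a time by binary search, stopping once $\lceil2qt\rceil$ are found. This decides whether $\omega(A\cap B)/q\ge ut$, which is all that is needed. It costs $O(\Lambda(qt+1))=O(t)$ queries. The procedure errs with probability at most $\eta=3\gamma$, and $W=O(cK)$ and $w=O(cs\Lambda^2)$.

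Since $\log(m_K/\eta)=O(\Lambda)$, Lemma~\ref{labels} finds the path, and so $\Phi(I)$, with
$$O\Big(cK+cs\Lambda^3\big(\Lambda^{-4}K/s+\sqrt{\Lambda K}+\Lambda\big)\Big)=O\big(c(K+s^2\Lambda^7)\big)=O\big(c(K+\Lambda^{45})\big)$$
queries.\qed
\end{proof}

\subsection{Short Keys}
Identity keys force $\Lambda\ge\log n$. For small sets of defectives we now construct much shorter keys. The algorithm cannot afford to learn the names of the defectives it works with, so the construction uses only the positions where their names first differ. Regard the items as binary strings of length $\ell=\lceil\log n\rceil$.

\begin{lemma}\label{keys} Let $D\ge2$ and $D(\ell+1)\le2^\Lambda$. There is a key map for sets of size at most $D$ with the following property. Given $K\in[D]$ with $K\ge|I|$, one obtains access to the keys with probability $1-O(\gamma)$ using $O((K+\Lambda^{45})\log\Lambda)$ queries.
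\end{lemma}
\begin{proof}
{\it Two subroutines.} Let $y$ be an isolated defective and $j\le\ell$. Choose $7\Lambda$ random Boolean functions of the first $j$ bits, and evaluate them at $y$. The {\it prefix set} consists of the items on which all of them agree with $y$. Except with probability $D2^{-7\Lambda}\le2^{-6\Lambda}$, its defectives are exactly those that share their first $j$ bits with $y$.

By binary search on $j$, $O(\Lambda^2)$ queries give the length of the longest common prefix of two isolated defectives. One more query gives their lexicographic order. So, by merge sort, $O(k\Lambda^3)$ queries give the {\it shape} of $k$ isolated defectives: their order, and the lengths of the common prefixes of consecutive ones. The error probability is at most $2^{-4\Lambda}$. Sets of at most $K$ items have at most $(\ell+1)^K\le2^{\Lambda K}$ shapes.

{\it The process.} For a string $v$, let $\omega(v)$ be the number of defectives with prefix $v$. The {\it heavy path} $v=v_{|v|},\ldots,v_\ell$ from $v$ always moves to the child of larger weight, appending $0$ in a tie. Put $r=\Lambda^{15}$ and $r'=\Lambda^{18}$. A label is a uniform $u\in[1,3/2]$, and each step has its own label. Call the following procedure {\bf Split}$(v)$ on the empty string.
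\begin{enumerate}
\item For $j=|v|,\ldots,\ell-1$, perform the step ``is $\min\{\omega(v_j0),\omega(v_j1)\}\ge ur$?''. At the first yes, form a {\it piece} from the defectives with prefix $v$ but not $v_j$, and give it the {\it spine} $v_j$. Then call {\bf Split}$(v_j0)$ and {\bf Split}$(v_j1)$, and return.
\item If there was no yes, perform the step ``is $\omega(v)\ge ur'$?''. Form a piece from the defectives with prefix $v$. Its spine is $v_\ell$ if the outcome is yes, and $v$ otherwise.
\end{enumerate}
The pieces partition $I$, and by (\ref{branch}) there are at most $2|I|/r+1\le D$ of them. Number them from $0$. An element of piece $i$ whose longest common prefix with the spine has length $j$ gets the key $i(\ell+1)+j$. The elements with a given key form a single item, or a lighter child of weight less than $3r/2$, or a piece of weight less than $3r'/2$. So this is a key map.

{\it The hints.} Given a set of at most $K$ items, let $\hw(v)$ be the number of its members with prefix $v$, divided by $p$. For a history $h$, run {\bf Split} with $\hw$ in place of $\omega$, taking the outcomes from $h$. Let $\hat\phi$ be the quantity that the next step compares with $ut$, where $t\in\{r,r'\}$. The hint is $?$ if $|\hat\phi-ut|\le\alpha t$, and $[\hat\phi\ge ut]$ otherwise. If the run has ended, or if $h$ contains a yes at a step whose quantity was $0$, the hint is $0$.

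The hint depends only on the shape of the set. So $|\Z_K|\le2^{\Lambda K}$, and we may take $\beta=4\alpha$. Put $m_K=\lceil4K/r\rceil$, and fix $\tau$ by Lemma~\ref{labels}.

{\it Finding the path.} Draw $Y$, and let $\hw$ come from $I\cap Y$. The prefixes define at most $2D$ distinct nonempty sets of defectives. So, except with probability $\gamma$, $\hw(v)$ tracks $\omega(v)$ at scale $r$ for all $v$. Isolate the elements of $I\cap Y$ and find their shape, with $O(K+r)$ queries.

Follow the path of $I$ in the run with $\omega$ and in the run with $\hw$. Let $\phi$ be the true quantity at a step. Suppose both runs are in the same call {\bf Split}$(v)$. In line 2, and in line 1 while the two heavy paths agree, (\ref{track}) shows that $|\phi-\hat\phi|\le\alpha t$ or that both exceed $2t$. So a hint other than $?$ is right.

Suppose the heavy paths part just below $v_j$, after a no at $v_j$. Then the child that is heavier for $\hw$ has true weight less than $3r/2$. By (\ref{track}), both children have weight at most $1.6r$ for both $\omega$ and $\hw$. In the rest of line 1 we therefore have $\phi,\hat\phi\le0.8r$. These steps are not live, and their outcomes and hints are $0$. Hence a yes in line 1 occurs only while the heavy paths agree, and by induction the two runs make the same calls. This proves condition 2 of Lemma~\ref{labels}.

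At a live step, $t/2\le\phi\le2t$. By (\ref{branch}) there are at most $2K/r$ live steps in line 1. Since the pieces are disjoint, there are at most $2K/r'$ in line 2. This gives condition 1, and the numbers $t$ of the live steps sum to at most $4K$.

At a fork, the one or two nodes involved contain sampled defectives, so we can build their prefix sets. A node with $\hw>2t$ has true weight above $ut$. Any other has true weight at most $3t$, and we count it exactly by Lemma~\ref{tools}. This costs $O(t\log\Lambda)$ queries and errs with probability at most $\eta=3\gamma$. So condition 3 holds with $W=O(K\log\Lambda)$ and $w=O(r'\log\Lambda)$. Lemma~\ref{labels} finds the path with
$$O\Big(K+r'\Lambda\big(\alpha K/r+\sqrt{\Lambda K}+\Lambda\big)\Big)\log\Lambda=O\big((K+\Lambda^{39})\log\Lambda\big)$$
queries.

{\it Access.} Every spine in line 1, and every argument of a recursive call, is a prefix of a sampled defective that we can identify from the shape. So for each piece we can build, from at most two prefix sets, a set whose defectives are exactly that piece.

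For each of the at most $K/r'$ pieces with a yes in line 2, we also isolate the defective $v_\ell$. Let $j$ be the first depth at which the heavy path for $\hw$ has $\hw\le4r$. The two heavy paths can part only below a node with $\hw\le3.2r$, so they agree down to depth $j$. Also $\hw(v_j)>2r$ and $\omega(v_j)\le5r$. Build the prefix set of $v_j$, isolate all its defectives with error $2^{-2\Lambda}$, and find their shape. The shape shows which of them is $v_\ell$. This costs $O(r\Lambda^3)=O(r')$ queries per piece. All these preparations cost $O(K+\Lambda)$ queries and fail with probability $O(\gamma)$.

Now each piece either has a single key or comes with an isolated defective that has its spine as a prefix. An interval of keys consists of whole pieces and parts of at most two more. Each part is cut out of its piece by at most two prefix sets of that defective. This takes $O(\Lambda)$ queries and errs with probability at most $4\cdot2^{-6\Lambda}\le2^{-5\Lambda}$.\qed
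\end{proof}

\subsection{The Algorithm}
We first remove the additive terms from Lemma~\ref{blocks}.

\begin{lemma}\label{patch} Let $G$ be a $\gamma$-estimator of rate $c\ge\log(1/\gamma)$ up to $\Lambda^{47}$. Let $\Phi$ satisfy $|\Phi(I)-|I||\le12\gamma|I|+\Lambda^{19}$ for $|I|\le D$. Suppose that, given $K\in[D]$ with $K\ge|I|$, $\Phi(I)$ can be computed with probability $1-O(\gamma)$ using $O(c(K+\Lambda^{45}))$ queries. Then there is an $O(\gamma)$-estimator of rate $O(c)$ up to $D$.
\end{lemma}
\begin{proof}
Let $D_0=\Lambda^{46}$. For $|I|\le D$ define $F(I)=G(I)$ if $G(I)\le2D_0$, and $F(I)=\Phi(I)$ otherwise. In the second case $|I|>D_0$, so the error is at most $13\gamma|I|$.

If $K\le D_0$, compute $G(I)$. Otherwise apply Lemma~\ref{tools}(2) with $t=4D_0$ and error $\gamma$. If it says ``large'', then $|I|>4D_0$, and we compute $\Phi(I)$. If it says ``small'', then $|I|<8D_0$. We compute $G(I)$ with the bound $8D_0$, and then $\Phi(I)$ if needed. In every case the cost is $O(cK)$.\qed
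\end{proof}

\noindent{\it Proof of Theorem~\ref{upper}.}
We apply Lemma~\ref{blocks} twice.

First let $D\ge2$ be arbitrary, and take $\Lambda=\lceil\log(D(\ell+1))+1/\gamma\rceil$. The exact count has rate $O(\log\Lambda)$ up to $\Lambda^{47}$. Use it in case (a) of Lemma~\ref{blocks}, with the keys of Lemma~\ref{keys}, and then apply Lemma~\ref{patch}. After rescaling $\gamma$ by a constant, we get a $\gamma$-estimator up to $D$ of rate
\begin{equation}\label{inner}
O\big(\log(\log D+\log\ell+1/\gamma)\big).
\end{equation}

Next take $\Lambda=\lceil\ell+1/\gamma\rceil$. By (\ref{inner}) with $D=\Lambda^{47}$, there is a $\gamma$-estimator $G$ up to $\Lambda^{47}$ of rate
$$c=O\left(\log\frac{\log\log n}\gamma\right).$$
Use $G$ in case (b) of Lemma~\ref{blocks}, now with $D=n$ and the identity keys, and apply Lemma~\ref{patch}. The result is an $O(\gamma)$-estimator $F$ of rate $O(c)$ up to $n$.

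Let $\gamma=\epsilon\delta/C$ for a large constant $C$. The algorithm finds $K$ by Lemma~\ref{tools}(3) with $\eta=\gamma$, computes $F(I)$, and rounds it to the nearest integer. The value $F(I)$ does not depend on $K$, and it is obtained with probability at least $1-\delta$. Since $|I|$ is an integer, rounding at most doubles the error, which is then at most $\epsilon|I|$. Finally, $\E[K]=O(|I|+1)$, so the expected number of queries is $O(c(|I|+1))$.\qed

\end{document}
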